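# Off-policy Evaluation with Latent Confounders and No Known Latent Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In an infinite-horizon Markov decision process with iid unobserved confounders, policy values can be estimated from logged data if a latent variable model for the confounders is supplied. The logs do not identify such a model, and without one the problem is unsolvable in the worst case. We show that the latent model need not be identified. Fix any $D$-parameter family of latent models in which every action reveals the same confounder contrasts. For almost every behavior policy, each member that fits the logs has the correct interventional dynamics at all but $D$ states, even if the family is misspecified. For randomly perturbed behavior policies we give a finite-sample version, which turns goodness of fit into a confidence interval for the policy value. We determine the minimax rate for evaluating all policies at once, up to constants. Finally, for low-rank models with unknown features, we give a root-$n$ consistent estimator that uses only linear algebra. None of these results uses an auxiliary instrument, mediator or negative control.

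## 1 Introduction

Off-policy evaluation (OPE) asks for the long-run average reward of a new policy, given logs produced by another. When the logged decisions responded to unrecorded events, the logged transitions differ from those that the same actions would produce under intervention.

Take the insulin example of Bennett, Kallus, Li and Mousavi (2021). An unrecorded meal affects both the injection and the next glucose reading, so the reading is evidence about the meal. Those authors showed that this evidence suffices for OPE, provided that the posterior distribution of the confounder is known or consistently estimable. They left aside where that posterior comes from. This is a real obstacle. With iid confounders the logged process is itself an unconfounded Markov decision process (MDP), and many latent models explain it equally well. An analyst who fits a physiological simulator will typically find a continuum of parameters that match the data. Can any of them be trusted to evaluate a new policy?

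In this work, we show that essentially all of them can. The reason is that a behavior policy has many more degrees of freedom than a structured model has parameters. A model that is causally wrong at some state can fit the data there only by coincidence, and $D$ parameters can produce only $D$ coincidences. Our results are as follows.

1. **Identification.** For almost every behavior policy, a fitting model from a $D$-parameter family is causally correct at all but $D$ states (Theorem 1). The proxy condition concerns the fitted model, so it can be checked. For linear MDPs with well-spread features, all policy values are point identified (Corollary 1).
2. **Finite samples and optimality.** If the behavior policy is perturbed at scale $\sigma$, a lack-of-fit statistic bounds the causal error, without correct specification (Theorem 2). With $N$ states, $n$ transitions and a class of $e^D$ models, the minimax error for evaluating all policies is of order
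$$\eta+\frac{D}{N\log(e+1/\eta)},\qquad \eta=\frac{(DN)^{1/4}}{\sigma\sqrt n}$$
(Theorems 3 and 4). So of order $\sqrt{DN}/\sigma^2$ transitions are needed, which can be far fewer than one per state.
3. **No model class.** In low-rank models the causal dynamics solve an explicit linear system. The features, the rank and the number of confounder levels need not be known (Theorem 5).

**Notation.** We write $[n]=\{1,\dots,n\}$, $\circ$ for the entrywise product, $A^+$ for the pseudo-inverse, and $\mathbf e_o$ for a coordinate vector. The norm $\|T\|_{1\to1}$ is the largest $\ell_1$ norm of a column of $T$. Constants $c,C>0$ may change between occurrences and depend at most on the overlap constant $\kappa$ below.

## 2 Problem Setting

We use the MDP with unobserved confounders of Zhang and Bareinboim (2016). The states are $\mathcal S=[N]$ and the actions are $\mathcal A=[m]$, with $m\ge2$. The outcome of a step is $O=(R,S')$, consisting of a reward in $[0,1]$ and the next state. It takes values in a finite set $\mathcal O$.

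A *model* $M$ consists of a confounder space $\mathcal U=[K]$, a positive distribution $p$ on $\mathcal U$, and matrices $P_{sa}\in\mathbb R^{\mathcal O\times\mathcal U}$ with entries $P(o\mid s,a,u)$. At each step a fresh $U\sim p$ is drawn, the action is drawn from the unknown behavior policy $\pi^b(\cdot\mid S,U)$, and $(S,A,O)$ is recorded.

The restriction $\pi_s$ of a policy to state $s$ is a point of the polytope $\Sigma=\Delta(\mathcal A)^{\mathcal U}$. We write $\pi_{sa}=\pi(a\mid s,\cdot)\in\mathbb R^{\mathcal U}$. "Almost every behavior policy" refers to Lebesgue measure on $\Sigma^N$. The observed and interventional laws are
$$Y_{sa}=P_{sa}(p\circ\pi^b_{sa}),\qquad B_{sa}=P_{sa}\,p .$$
Thus $Y_{sa}(o)=\Pr(A=a,O=o\mid S=s)$. Another model, possibly with a different confounder space, *fits* if it produces the same $Y$ under some behavior policy.

An evaluation policy $\pi^e(a\mid s)$ depends on the state only. We assume that it has a unique stationary distribution $\nu_e$, and write $v(\pi^e)$ for its stationary mean reward. Suppose that $(v',V')$ solves the average-reward Bellman equation of $\pi^e$ in a model $M'$. Averaging that equation under $\nu_e$ gives
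$$v(\pi^e)-v'=\sum_{s,a}\nu_e(s)\pi^e(a\mid s)\sum_{o=(r,s')}\big(B_{sa}(o)-B'_{sa}(o)\big)\big(r+V'(s')\big).\tag{1}$$
It therefore suffices to recover $B$.

**Definition 1 (Bridged Model).** A model is *bridged* if, at every state $s$, the kernel of $P_{sa}$ does not depend on $a$. Equivalently, there are matrices $T_{saa'}$ with
$$P_{sa}=T_{saa'}P_{sa'},\qquad T_{saa}=I.$$
It is *$\Gamma$-bridged* if they can be chosen with $\|T_{saa'}\|_{1\to1}\le\Gamma$.

For an unrestricted reward class, the non-degeneracy assumption of Bennett et al. (2021) forces all these kernels to be trivial. Our condition is weaker. For instance, it holds with $\Gamma=1$ when outcomes do not depend on the confounder.

## 3 Related Work

For memoryless confounders, Kausik et al. (2024) show that consistent OPE is impossible in general. They, Kallus and Zhou (2020) and Bruns-Smith (2021) give bounds under sensitivity models. Point identification has relied on additional information: a latent model (Bennett and Kallus, 2019; Bennett et al., 2021), proxies satisfying exclusion restrictions (Tennenholtz et al., 2020; Bennett and Kallus, 2024), adjustment variables or mediators (Wang et al., 2021), or instruments (Xu et al., 2023). Recent spectral methods also start from designated proxies (Virk et al., 2026). Louizos et al. (2017) fit a latent model directly, and Rissanen and Marttinen (2021) show that this can give wrong causal answers.

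Our assumption on behavior is a form of the independence of causal mechanisms (Janzing and Schölkopf, 2010). We quantify it in the style of smoothed analysis (Spielman and Teng, 2004). Karlsson and Krijthe (2023) use independent mechanisms across several environments to detect confounding. We use variation across the states of one environment to remove it.

Several ingredients come from the instrumental variable literature. Maps between the outcome laws of different treatments are used by Chernozhukov and Hansen (2005), Vuong and Xu (2017) and Han and Xu (2023), given an excluded instrument. In linear outcome models, exclusion can be replaced by a nonlinear first stage (Gao and Wang, 2023), or by direct effects unrelated to the first stage (Kolesár et al., 2015). These last two ideas are the closest in spirit to ours, since here the state acts as its own instrument. Our lack-of-fit statistic adapts the split-sample statistic of Bibaut et al. (2024), and our selection rule follows Yatracos (1985).

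To our knowledge, the guarantee for general latent model classes, its minimax rate, and the low-rank identification result are new.

## 4 Theory for Policy Evaluation with a Fitted Latent Model

Given a bridged candidate $M'$, consider the residual
$$\mathrm{res}_{sa}(\pi_s)=\sum_{a'}T'_{saa'}\,P_{sa'}(p\circ\pi_{sa'})-B'_{sa},\tag{2}$$
where $P$ and $p$ belong to the true model. It is affine in $\pi_s$ and has two properties.

- If $M'$ fits, then $\mathrm{res}_{sa}(\pi^b_s)=0$. Indeed, $\sum_{a'}T'_{saa'}P'_{sa'}(p'\circ\pi'_{sa'})=P'_{sa}p'$ for every policy $\pi'$.
- At the policy that always plays $a$, the residual equals $B_{sa}-B'_{sa}$.

So a candidate that is wrong at $s$ can fit only if $\pi^b_s$ lies on a hyperplane determined by that candidate. This leads to our first result.

**Theorem 1.** *Let $\{M_\theta:\theta\in\Theta\}$, with $\Theta\subseteq\mathbb R^D$, be bridged models on a common confounder space, with $\theta\mapsto(p^\theta,P^\theta)$ locally Lipschitz. Let the true model be arbitrary. Then for almost every behavior policy, every $M_\theta$ that fits satisfies $B^\theta_{sa}=B_{sa}$ for all $a$, at all but at most $D$ states $s$.*

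The null set depends on the true model and the family, but not on $\theta$. The behavior policy with which $M_\theta$ fits is unrestricted. By (1), if $\nu_e\le\kappa/N$ and $0\le V^\theta\le H$, every fitting model gives $v(\pi^e)$ to within $\kappa(1+H)D/N$.

If the family contains the truth, and its distinct interventional kernels differ at more than $D$ states, identification is exact. This extends to linear MDPs, although they can have more than $N$ parameters. Call a model *linear* in features $\phi(s,a)\in\mathbb R^d$ if $P_{sa}=\sum_j\phi_j(s,a)\Phi_j$ for some matrices $\Phi_j$.

**Corollary 1.** *Suppose that the features still span $\mathbb R^d$ after any $2K^2d^2+K$ states are deleted, and that the true model is linear with at most $K$ confounder levels. For almost every behavior policy, every bridged linear model with at most $K$ levels that fits has $B'=B$.*

The latent model itself remains unidentified. When all probabilities are positive, let $Q$ be close to the identity with unit column sums. Replacing $(P_{sa},\,p\circ\pi^b_{sa})$ by $(P_{sa}Q^{-1},\,Q(p\circ\pi^b_{sa}))$ generally changes the posterior of $U$, but changes neither $Y$ nor $B$.

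None of the three qualifications in Theorem 1 can be dropped.

- *Bridged candidates.* Suppose $P_{s1}w=0$ and $P_{s2}w\ne0$ for all $s$. For any positive behavior policy and small $t\neq0$, add $tw$ to $p$ and to each $p\circ\pi^b_{s1}$. This preserves $Y$ and changes $B_{s2}$ at every state.
- *Almost every behavior policy.* Suppose that rewards are binary, next states are independent and uniform, and neither the model nor the behavior depends on $s$. An $m$-parameter unconfounded family then fits, and is generally wrong at every state.
- *The $D$ exceptions.* With the same kind of outcomes, let the confounder affect the reward of one action at each of $D$ states. The unconfounded family with these $D$ means free always fits, and is almost always wrong at all $D$ states.

### 4.1 Finite Samples and Model Misspecification

We now make "almost every" quantitative. Probabilities below are over both the behavior policy and the data. The true model and all classes are fixed in advance.

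**Assumption 1 (Smoothed Behavior).** The components $\pi^b_1,\dots,\pi^b_N$ are independent. For some $\sigma\in(0,1]$, every state $s$, every affine function $\ell$ on $\Sigma$, and every $t\in(0,1]$,
$$\Pr\big(|\ell(\pi^b_s)|<t\sigma\max_\Sigma|\ell|\big)\le t .$$

**Lemma 1.** *Let $\pi^0$ be any policy and $\alpha\in(0,1]$. Let the vectors $\xi(\cdot\mid s,u)$ be independent and uniform on $\Delta(\mathcal A)$. Then $\pi^b=(1-\alpha)\pi^0+\alpha\xi$ satisfies Assumption 1 with $\sigma=\alpha/(7m\sqrt K)$.*

The base policy $\pi^0$ may be adversarial and arbitrarily strongly confounded. The perturbation is drawn once and is not observed.

**Assumption 2 (Sampling and Overlap).** Given $\pi^b$, we observe $n$ independent transitions. Their state distribution $\nu$ may depend on $\pi^b$, and satisfies $1/(\kappa N)\le\nu(s)\le\kappa/N$.

A stationary trajectory reduces to this case by thinning. Keeping every $k$th transition gives a sample within total variation $n\beta(k)$ of an independent one, where $\beta$ is the mixing coefficient of the chain of transitions.

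For $g:\mathcal S\times\mathcal A\times\mathcal O\to[-1,1]$, define in the true model
$$\mu_g(s,\pi_s)=\mathbb E_{\pi_s}[g(s,A,O)\mid S=s],\qquad \Delta_g(s)=\max_{\pi_s\in\Sigma}|\mu_g(s,\pi_s)| .$$
The data concern only $\mu_g(s,\pi^b_s)$, whereas $\Delta_g(s)$ is the worst violation under any policy.

We measure the observed violation as follows. Put
$$\lambda=\frac n{2\kappa N},\qquad L=\max(1,\lfloor\lambda/4\rfloor),\qquad\rho=\Pr(\mathrm{Poi}(\lambda)\ge2L).$$
Draw $n'\sim\mathrm{Poi}(n/2)$ and keep the first $\min(n,n')$ transitions. Let $\mathcal I$ be the set of states seen at least $2L$ times. For $s\in\mathcal I$, let $\bar g_s$ and $\bar g'_s$ be the averages of $g$ over the first $L$ and the next $L$ visits. Define
$$\hat J(g)=\frac1{\rho N}\sum_{s\in\mathcal I}\bar g_s\bar g'_s,\qquad \psi_D(\eta)=\eta+\frac{D}{N\log(e+1/\eta)} .$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $\mathcal G$ be a finite class, and put $D=\log(9|\mathcal G|/\delta)$. Suppose $D\le N$ and $n\ge6\sqrt{DN}$. With probability at least $1-\delta$, every $g\in\mathcal G$ satisfies*
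$$\frac1N\sum_s\Delta_g(s)\le C\,\psi_D(\hat\eta_g),\qquad\text{where }\ \hat\eta_g=\frac1\sigma\Big(\max(\hat J(g),0)+\frac{\sqrt{DN}}n\Big)^{1/2},\tag{3}$$
*and*
$$\hat J(g)\le C\Big(\max_s\mu_g(s,\pi^b_s)^2+\frac{\sqrt{DN}}n\Big).\tag{4}$$

Thus a simple conditional moment restriction that appears to hold in the logs holds approximately under every policy.

To apply this, let $\mathcal M$ be a finite class of $\Gamma$-bridged candidates. Given $M'\in\mathcal M$, actions $a(s)$ and vectors $f_s\in[-1,1]^{\mathcal O}$, define
$$g(s,a',o)=\frac1{2\Gamma}\,f_s^\top\big(T'_{s,a(s),a'}\,\mathbf e_o-B'_{s,a(s)}\big).\tag{5}$$
Then $|g|\le1$, and $2\Gamma\mu_g(s,\cdot)=f_s^\top\mathrm{res}_{s,a(s)}(\cdot)$. In particular,
$$2\Gamma\Delta_g(s)\ge\big|f_s^\top(B_{s,a(s)}-B'_{s,a(s)})\big|.\tag{6}$$
Combining (1), (3) and (6) gives the following.

**Corollary 2.** *Fix a deterministic $\pi^e$ with $\nu_e\le\kappa/N$. Suppose each $M'\in\mathcal M$ has a Bellman solution $(v',V')$ with $0\le V'\le H$. Let $g'$ be (5) with $a(s)=\pi^e(s)$ and $f_s(r,s')=(r+V'(s'))/(1+H)$. Under the conditions of Theorem 2 for these $|\mathcal M|$ functions, with probability at least $1-\delta$,*
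$$|v(\pi^e)-v'|\le C\,\Gamma(1+H)\,\psi_D(\hat\eta_{g'})\qquad\text{for every }M'\in\mathcal M.$$

The true model need not belong to $\mathcal M$, and need not be bridged. Given $\sigma$ and $\kappa$, the bound is computable from the data. A poor class produces a wide interval, but the interval remains valid.

### 4.2 The Minimax Rate

For $M',M''\in\mathcal M$, let $g_{M',M''}$ be (5) with $a(s)$ maximizing $\|B''_{sa}-B'_{sa}\|_1$ and $f_s=\operatorname{sign}(B''_{s,a(s)}-B'_{s,a(s)})$. Our estimator is
$$\hat M\in\arg\min_{M'\in\mathcal M}\ \max_{M''\in\mathcal M}\ \hat J(g_{M',M''}).$$
It does not use $\sigma$ and does not model the behavior policy.

Call $M^0$ *$\zeta$-close* to the truth if it has the same confounder space and, for every $s$,
$$\sum_{a,u,o}|p^0(u)P^0(o\mid s,a,u)-p(u)P(o\mid s,a,u)|\le\zeta.$$
Allowing $\zeta>0$ lets $\mathcal M$ be a cover of a continuous family.

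**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $\mathcal M$ contain a model that is $\zeta$-close to the truth. Suppose $D=\log(9|\mathcal M|^2/\delta)\le N$, and put $\eta=(DN)^{1/4}/(\sigma\sqrt n)$. With probability at least $1-\delta$,*
$$\frac1N\sum_s\max_a\|\hat B_{sa}-B_{sa}\|_1\le C\,\Gamma\,\psi_D(\eta+\zeta/\sigma).$$
*On this event, $|\hat v(\pi^e)-v(\pi^e)|\le C\Gamma(1+H)\psi_D(\eta+\zeta/\sigma)$ for every $\pi^e$ with $\nu_e\le\kappa/N$ that has a Bellman solution $(\hat v(\pi^e),\hat V)$ in $\hat M$ with $0\le\hat V\le H$.*

The bound holds for all such policies at once. Optimizing over them in $\hat M$ therefore has regret at most twice the bound. The next result shows that both terms of $\psi_D$, including the logarithm, are unavoidable.

**Theorem 4.** *There are absolute constants $c,C_0>0$ such that the following holds. Let $\sigma\le1/400$, $\eta=(DN)^{1/4}/(\sigma\sqrt n)$, and $C_0\log(e+1/\eta)\le D\le N$. There are a class of at most $e^D$ models, all $2$-bridged with $m=K=2$, and a law for $\pi^b$ satisfying Assumption 1, such that every estimator $\hat v$ satisfies*
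$$\Pr\Big(\sup_{\pi^e}|\hat v(\pi^e)-v(\pi^e)|\ge c\min(1,\psi_D(\eta))\Big)\ge\frac1{15}$$
*for some true model in the class. In these models the states are iid uniform, so $\kappa=1$ and one can take $H=1$.*

The term $\eta$ is the cost of detecting state-specific variation from repeated visits. The other term is the cost of candidates that fit by luck.

## 5 Methodology for Low-Rank Models

The estimator of Section 4.2 searches a class supplied by the analyst. We now show that low rank can replace both the class and the search. This does not follow from Theorem 1, since unknown features carry free parameters at every state.

Write $x=(s,a)$. Let $\mathcal F$ be the span of the functions $x\mapsto P(o\mid x,u)$, and let $\mathcal C$ be the span of the functions $u\mapsto P(o\mid x,u)$. Both contain the constants. Put $d=\dim\mathcal F$ and $k=\dim\mathcal C$. Let $\mathcal F^2\supseteq\mathcal F$ be the span of products of two elements of $\mathcal F$.

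**Assumption 3 (Full Interaction).** The functions $(x,u)\mapsto P(o\mid x,u)$, for $o\in\mathcal O$, span $\mathcal F\otimes\mathcal C$.

**Assumption 4 (Spread).** No nonzero element of $\mathcal F^2$ is supported on $d^2k^2$ or fewer states.

Assumption 3 says that these functions have the largest possible rank, $dk$. This is the generic case when $|\mathcal O|\ge dk$. Assumption 4 holds if $\mathcal F$ consists of all functions of the action and of a partition of the states into blocks larger than $d^2k^2$. It also holds for features in general position when $N\ge d^2k^2+d^2$.

The procedure uses only the observed law $Y$.

1. Let $\mathcal Y$ be the span of the functions $y_o(s,a)=\Pr(O=o\mid S=s,A=a)$.
2. Let $\Omega=\{y\in\mathcal Y:\mathbb E[y(S,A)\mid S=s]=0\text{ for all }s\}$. If $\Omega=\{0\}$, set $\Pi=I$.
3. Otherwise, find a linear map $\Pi:\mathcal Y\to\mathcal Y$ such that, whenever $h=\sum_l\omega_lg_l$ pointwise with $h,g_l\in\mathcal Y$ and $\omega_l\in\Omega$,
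$$\Pi h=0\qquad\text{and}\qquad h=\sum_l\omega_l\,\Pi g_l.\tag{7}$$
4. Output $(\Pi y_o)(s,a)$ as $B_{sa}(o)$.

Step 2 finds functions of the outcome that can be predicted from the state and action, but not from the state alone. For generic behavior, only a confounder can create them. Step 3 is a linear system in $\Pi$.

**Theorem 5.** *Let the true model satisfy Assumptions 3 and 4. For almost every behavior policy, $\Pi$ exists and is unique, and the procedure outputs $B$.*

*Moreover, let $\hat Y=Y+O_p(n^{-1/2})$, as holds for the empirical frequencies along one irreducible trajectory. Run the procedure on $\hat Y$, discarding singular values below $n^{-1/4}$. Then $\hat B=B+O_p(n^{-1/2})$. The computation takes a fixed number of products and singular value decompositions of matrices of size polynomial in $N$, $m$ and $|\mathcal O|$.*

The value is locally Lipschitz in $B$ when $\nu_e$ is unique. After projecting each $\hat B_{sa}$ onto the simplex, the plug-in estimate therefore satisfies $\hat v(\pi^e)=v(\pi^e)+O_p(n^{-1/2})$. This is the rate that Bennett et al. (2021) obtain when the latent model is known.

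## 6 Conclusion

We showed that OPE under iid confounding does not require an identified latent model. A simple bridged model that fits the logs is causally correct at most states, unless the behavior policy is tuned to deceive it. We found the minimax cost of this guarantee, and removed the need for a model class in the low-rank case.

Several limitations remain. Generic behavior is a substantive assumption. It fails, for example, if behavior is exactly constant across states with identical dynamics. Our finite-sample results assume near-uniform state coverage, and the matching lower bound concerns simultaneous evaluation. The estimator of Theorem 3 need not be computationally efficient, while the guarantee in Theorem 5 is asymptotic. Finally, we do not treat evaluation policies that depend on the confounder, whose levels are not identified.

## A Additional Lemmas

Besides textbook inequalities, we use two published facts. The pseudo-inverse is locally Lipschitz on matrices of a fixed rank (Wedin, 1973). A log-concave density on $\mathbb R$ is bounded by the reciprocal of its standard deviation (Lovász and Vempala, 2007).

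**Lemma 2.** *Let the $\pi^b_s$ be independent and $\sigma\le1/2$. Suppose that, for every affine $\ell$ with oscillation $\omega=\max_\Sigma\ell-\min_\Sigma\ell>0$, each $\ell(\pi_s^b)$ has density at most $1/(4\sigma\omega)$. Then Assumption 1 holds.*

*Proof.* Let $\Delta=\max_\Sigma|\ell|$. If $\omega\le\Delta/2$, then $|\ell|\ge\Delta/2\ge t\sigma\Delta$ everywhere. Otherwise the probability in question is at most $2t\sigma\Delta/(4\sigma\omega)\le t$. ∎

**Lemma 3.** *Let $Z_1,\dots,Z_N$ be independent Bernoulli variables with means at least $\rho/2$. Let $b_1\ge\dots\ge b_N\ge0$ and $h=\lceil4D/\rho\rceil$. With probability at least $1-e^{-D}$,*
$$\sum_sZ_sb_s\ge\frac\rho4\sum_{s>h}b_s .$$

*Proof.* Let $W_j=Z_1+\dots+Z_j$. Since $\mathbb Ee^{-Z_s}\le e^{-\rho/4}$, the process $\exp(\rho j/4-W_j)$ is a supermartingale. By the maximal inequality, with probability at least $1-e^{-D}$ we have $W_j\ge\rho j/4-D$ for all $j$. Then $W_j\ge(\rho/4)\max(j-h,0)$. Substitute this into $\sum_sZ_sb_s=\sum_jW_j(b_j-b_{j+1})$, where $b_{N+1}=0$. ∎

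**Lemma 4.** *Let $V$ be a vector space of dimension $D$. For each $s$, let $\Lambda_s(\pi_s)$ be a linear map from $V$ to a Euclidean space, analytic in $\pi_s$ on the interior of $\Sigma$. For almost every $\pi^b$ there is a set $E$ of at most $D$ states with the following property. If $\Lambda_s(\pi^b_s)f=0$ for all $s$, then $\Lambda_s(\cdot)f\equiv0$ for all $s\notin E$.*

*Proof.* Draw the $\pi^b_s$ independently and uniformly. Let $V_0=V$ and $V_s=V_{s-1}\cap\ker\Lambda_s(\pi^b_s)$. Put $s$ in $E$ if some $f\in V_{s-1}$ has $\Lambda_s(\cdot)f\not\equiv0$.

The space $V_{s-1}$ is independent of $\pi^b_s$, and a nonzero analytic function vanishes on a null set. So almost surely $\dim V_s<\dim V_{s-1}$ for every $s\in E$, which gives $|E|\le D$. The stated property holds because $V_N\subseteq V_{s-1}$. ∎

## B Omitted Proofs

### Proof of Theorem 1

Split $\Theta$ into finitely many sets on which the ranks of all the $P^\theta_{sa}$ are constant. It suffices to treat one such set. There the matrices $T^\theta_{saa'}=P^\theta_{sa}(P^\theta_{sa'})^+$, for $a'\ne a$, satisfy Definition 1 and are locally Lipschitz in $\theta$. Use affine coordinates on $\Sigma$, so that $\Sigma^N\subset\mathbb R^{J}$ with $J=NK(m-1)$.

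Suppose that $M_\theta$ fits and is wrong at $D+1$ states. At each of them, some entry $o$ of some $\mathrm{res}_{sa}$ vanishes at $\pi^b_s$, but not at the policy that always plays $a$. This affine function therefore has a nonzero coefficient on some coordinate of $\pi_s$.

There are finitely many choices of the states, actions, entries and coordinates. Fix one. Solving the $D+1$ equations expresses the chosen coordinates of $\pi^b$ as locally Lipschitz functions of $\theta$ and the other $J-D-1$ coordinates. So $\pi^b$ lies in a locally Lipschitz image of a subset of $\mathbb R^{J-1}$, which is null in $\mathbb R^J$. ∎

This proof does not require the candidate matrices $P^\theta_{sa}$ to be stochastic.

### Proof of Corollary 1

Let $W$ be the span of the columns of the true $\Phi_j$, so $\dim W\le Kd$. Fix a subspace $\bar W\supseteq W$ of dimension $\min(2Kd,|\mathcal O|)$.

Let a bridged linear candidate fit, and let $W'$ be its column span. Since $\dim(W+W')\le\dim\bar W$, some invertible linear map $Q$ on $\mathbb R^{\mathcal O}$ fixes $W$ pointwise and sends $W'$ into $\bar W$. The matrices $QP'_{sa}$ have the same kernels as the $P'_{sa}$. They still fit, because $QY_{sa}=Y_{sa}$.

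For each number of levels up to $K$, the possibly signed bridged linear models with columns in $\bar W$ form a fixed family with at most $2K^2d^2+K$ parameters. By Theorem 1, $QB'_{sa}=B_{sa}$ outside that many states. Since $B_{sa}\in W$, this gives $B'_{sa}=B_{sa}$ there. Both sides are linear in $\phi(s,a)$, so they agree everywhere. ∎

### Proof of Lemma 1

Write $\ell(\pi_s)=\ell_0+\sum_{u,a}\ell_{ua}\pi(a\mid s,u)$ and $\omega_u=\max_a\ell_{ua}-\min_a\ell_{ua}$. The oscillation of $\ell$ is $\omega=\sum_u\omega_u$. Let $\bar\ell_u$ be the average of $\ell_{ua}$ over $a$. The covariance of the uniform law on the simplex gives
$$\operatorname{Var}\ell(\pi^b_s)=\frac{\alpha^2}{m(m+1)}\sum_{u,a}(\ell_{ua}-\bar\ell_u)^2\ge\frac{\alpha^2\sum_u\omega_u^2}{2m(m+1)}\ge\frac{\alpha^2\omega^2}{3m^2K}.$$
The law of $\ell(\pi^b_s)$ is an affine image of the uniform law on a convex set, so it is log-concave. Its density is therefore at most $m\sqrt{3K}/(\alpha\omega)\le1/(4\sigma\omega)$. Apply Lemma 2. ∎

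### Proof of Theorem 2

Fix $g$. We exclude nine events, each of probability at most $e^{-D}$, and then take a union bound over $\mathcal G$. Write $\mu_s=\mu_g(s,\pi^b_s)$, $\Delta_s=\Delta_g(s)$, $\eta=\hat\eta_g$ and $I_s=\mathbf 1\{s\in\mathcal I\}$.

**Step 1: visit counts.** Since $n\ge6D$, we have $\Pr(n'>n)\le e^{-n/6}\le e^{-D}$. Excluding this event, we may analyze a sample of size $n'$. Given $\pi^b$, the visit counts are then independent Poisson variables with means in $[\lambda,\kappa^2\lambda]$. Let $\rho_s=\Pr(I_s=1\mid\pi^b)$.

- If $\lambda\ge8$, then $\lambda/8\le L\le\lambda/4$ and $1-\rho\le e^{-\lambda/8}$.
- If $\lambda<8$, then $L=1$, $\rho\ge e^{-8}\lambda^2/2$ and $\rho_s\le\kappa^4\lambda^2/2$.

In both cases,
$$\rho\le\rho_s\le C\rho,\qquad\rho L^2\ge c\lambda^2,\qquad D\le C\rho N,$$
where the last inequality uses $D\le N$ and $n^2\ge DN$. Since $\mathbb E[e^{I_s}\mid\pi^b]\le e^{2\rho_s}$, excluding a second event gives $|\mathcal I|\le2\sum_s\rho_s+D\le C\rho N$.

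**Step 2: the statistic.** Condition on $\pi^b$ and the counts, and put $Q=\sum_{s\in\mathcal I}\mu_s^2$. Write $\bar g_s=\mu_s+\epsilon_s$ and $\bar g'_s=\mu_s+\epsilon'_s$. The errors are independent, centered and sub-Gaussian with variance proxy $1/L$. Excluding two tail events,
$$\Big|\sum_{s\in\mathcal I}\mu_s(\epsilon_s+\epsilon'_s)\Big|\le2\sqrt{QD/L}\le Q/2+2D/L .$$
For $|t|\le L/2$,
$$\mathbb Ee^{t\epsilon_s\epsilon'_s}\le\mathbb Ee^{t^2\epsilon_s^2/(2L)}\le(1-t^2/L^2)^{-1/2}\le e^{t^2/L^2}.$$
Excluding two more events, Chernoff's bound gives $|\sum_{s\in\mathcal I}\epsilon_s\epsilon'_s|\le C(\sqrt{|\mathcal I|D}+D)/L$. By Step 1,
$$\Big|\hat J(g)-\frac Q{\rho N}\Big|\le\frac Q{2\rho N}+\frac{C\sqrt{D/N}}{L\sqrt\rho}\le\frac Q{2\rho N}+\frac{C\sqrt{DN}}n .$$
This proves (4), and also
$$Q\le C\rho N\sigma^2\eta^2.\tag{8}$$

Since $\Delta_s\le1$, in proving (3) we need only consider $\eta\le1/2$. Note that $\eta^2\ge\sqrt{DN}/n\ge D/n$.

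**Step 3: all but the largest violations.** The $\Delta_s$ are not random, so we may order the states with $\Delta_1\ge\dots\ge\Delta_N$. Put $r_s=\min(1,|\mu_s|/(\sigma\Delta_s))$, with $r_s=1$ if $\Delta_s=0$. By Assumption 1 the $r_s$ are independent, and $\Pr(r_s<t)\le t$.

Given $\pi^b$, multiply each $I_s$ by an independent Bernoulli$(\rho/\rho_s)$ variable. The resulting $I'_s\le I_s$ are iid Bernoulli$(\rho)$ and independent of $\pi^b$. Apply Lemma 3 with $Z_s=I'_s\mathbf 1\{r_s\ge1/2\}$ and $b_s=\Delta_s^2$. Excluding a seventh event, with $h=\lceil4D/\rho\rceil$,
$$\frac\rho4\sum_{s>h}\Delta_s^2\le\sum_sZ_s\Delta_s^2\le\frac{4Q}{\sigma^2}.$$
By (8) and Cauchy–Schwarz, $N^{-1}\sum_{s>h}\Delta_s\le C\eta$.

**Step 4: the largest violations.** If $\lambda<8$, then $h/N\le CDN/n^2\le C\eta^4$, and we are done.

Let $\lambda\ge8$, so that $h\le9D$. We have $\mathbb Er_s^{-1/2}\le2$ and $\mathbb E[e^{\lambda(1-I_s)/8}\mid\pi^b]\le2$. Apply Markov's inequality to the two products over $s\le h$. Excluding the last two events,
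$$\sum_{s\le h}\log(1/r_s)\le CD,\qquad\sum_{s\le h}(1-I_s)\le CD/\lambda .$$
We bound the contribution of the states $s\le h$ to $N^{-1}\sum_s\Delta_s$ in three groups.

- Those with $I_s=0$ contribute at most $CD/(\lambda N)\le CD/n\le C\eta$.
- Those with $r_s<\eta^{1/4}$ contribute at most $CD/(N\log(1/\eta))$.
- The others lie in $\mathcal I$ and satisfy $\Delta_s\le|\mu_s|/(\sigma\eta^{1/4})$. By (8), they contribute at most
$$\frac{\sqrt{hQ}}{N\sigma\eta^{1/4}}\le C\sqrt{D/N}\,\eta^{3/4}\le C\Big(\eta+\frac DN\sqrt\eta\Big).$$

For $\eta\le1/2$, both $\sqrt\eta$ and $1/\log(1/\eta)$ are at most $C/\log(e+1/\eta)$. This proves (3). ∎

### Proof of Theorem 3

If $n<6\sqrt{DN}$, then $\eta\ge1/\sqrt6$ and the claim is trivial. Otherwise, apply Theorem 2 to the functions $g_{M',M''}$.

Let $M^0$ be $\zeta$-close to the truth. Its residual (2) would vanish identically if $(p,P)$ were replaced by $(p^0,P^0)$, so that residual has $\ell_1$ norm at most $\Gamma\zeta$. Hence $|\mu_g|\le\zeta$ for every $g=g_{M^0,M''}$.

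Now take $g=g_{\hat M,M^0}$. By (4) and the definition of $\hat M$, we have $\hat J(g)\le C(\zeta^2+\sqrt{DN}/n)$. So $\hat\eta_g\le C(\eta+\zeta/\sigma)$. Since $\|B^0_{sa}-B_{sa}\|_1\le\zeta$, inequality (6) gives
$$\max_a\|\hat B_{sa}-B_{sa}\|_1\le\max_a\|\hat B_{sa}-B^0_{sa}\|_1+\zeta\le2\Gamma\Delta_g(s)+2\zeta .$$
Average over $s$ and apply (3). The function $\psi_D$ is increasing, and scaling its argument by a constant changes it by at most a constant factor. This gives the first claim. The second follows from (1). ∎

### Proof of Theorem 4

**The models.** Label the actions $0$ and $1$. Let $U=1$ with probability $2/3$ and $U=-1$ otherwise. Next states are uniform and independent of everything else. Rewards are binary. At state $s$, the variable $\tilde R=2R-1$ has conditional mean
$$\varepsilon U\ \text{ under action }0,\qquad\gamma_s+\beta_s\varepsilon U\ \text{ under action }1,$$
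where $\beta_s=\pm1$, $0<\varepsilon\le1/2$ and $|\gamma_s|\le1/12$.

The two means are related by the map $y\mapsto\gamma_s+\beta_sy$. This map and its inverse act on signed measures on $\{\pm1\}$ with norm at most $1+|\gamma_s|$. So the models are $2$-bridged. The interventional mean of $\tilde R$ under action $1$ is $\gamma_s+\beta_s\varepsilon/3$.

**The behavior.** Put $\alpha=8\sigma\le1/50$. Let all $q_s-1/3$ and $z_s$ be independent and uniform on $[-\alpha,\alpha]$, and set
$$\Pr(A=1,U=\pm1\mid s)=(q_s\pm z_s)/2.$$
The pair $(q,z)$ gives affine coordinates on $\Sigma$, each with range of length at most $2$. So an affine function with oscillation $\omega$ has a coefficient of absolute value at least $\omega/4$. Its density is then at most $2/(\alpha\omega)=1/(4\sigma\omega)$, and Lemma 2 gives Assumption 1.

Dropping the subscript $s$, the observed law is
$$\Pr(A=1,\tilde R=r)=\tfrac12\big(q+r(\gamma q+\beta\varepsilon z)\big),\qquad\Pr(A=0,\tilde R=r)=\tfrac12\big(1-q+r\varepsilon(\tfrac13-z)\big).$$

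**Reduction to signs.** We use Assouad's argument. Each construction below has a fixed $\varepsilon$ and a prior with $J$ independent uniform signs. We show that the data laws given the two values of any one sign are within total variation $3/4$. Any estimator then misses each sign with probability at least $1/8$. It therefore misses at least $J/16$ signs with probability at least $1/15$.

If the mean rewards of action $1$ in two models differ by $w_s$, their values differ by at least $\sum_s|w_s|/(2N)$ for some policy. Given $\hat v$, estimate the signs by those of a model whose values are uniformly closest to $\hat v$. With $w$ comparing this model to the truth, the triangle inequality gives
$$\sup_{\pi^e}|\hat v(\pi^e)-v(\pi^e)|\ge\frac1{4N}\sum_s|w_s|.\tag{9}$$

**First construction.** Take $\gamma_s=0$. Split the states into $J=\lfloor D\rfloor$ blocks with sizes between $N/(2J)$ and $2N/J$, and give each block a common sign.

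Condition on the signs, the visited states and all the $q_s$. Data at different states are then independent. At one state, let $Q_0$ be the observed law with $z=0$, which does not depend on $\beta$. The likelihood ratio of one visit with respect to $Q_0$ is $1+\varepsilon z\,\chi$, where $\mathbb E_{Q_0}\chi=0$ and $|\chi|\le4$.

For $j$ visits, mix over $z$. The divergence from $Q_0^{\otimes j}$ is at most the logarithm of the second moment of the likelihood ratio:
$$\mathrm{KL}\le\log\mathbb E_{z,z'}\big(1+\varepsilon^2zz'\,\mathbb E_{Q_0}\chi^2\big)^j\le256\,j(j-1)(\varepsilon\alpha)^4 .$$
Here $z'$ is an independent copy of $z$. For $j\le1$ the logarithm is zero. For $j\ge2$ we used $1+t\le e^t$, $\mathbb Ee^{tzz'}\le e^{t^2\alpha^4/2}$ and $j^2\le2j(j-1)$.

The visit count $n_s$ satisfies $\mathbb E[n_s(n_s-1)]\le n^2/N^2$. So the divergence for a whole block is at most $512\,n^2(\varepsilon\alpha)^4/(NJ)$. This is at most $1/8$ for $\varepsilon=c\min(1,\eta)$. By Pinsker's inequality, the laws under the two signs are each within $1/4$ of a common law, and hence within $1/2$ of each other.

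A missed sign gives $|w_s|=\varepsilon/3$ throughout its block. By (9), the error is at least $c\min(1,\eta)$ with probability at least $1/15$.

**Second construction.** Take
$$\varepsilon=\tfrac12,\qquad G=\big\lceil8\alpha\sqrt{n/N}\big\rceil,\qquad J=\lfloor D/\log(4G+2)\rfloor.$$
At each of $J$ states, draw $\beta_s$ uniformly, and draw $\gamma_s$ uniformly from the grid $\{4\alpha i/G:-G\le i\le G\}$. Elsewhere fix $(\beta_s,\gamma_s)=(1,0)$. There are $(4G+2)^J\le e^D$ models. Since $\sigma^2n/N\le\eta^{-2}$, the lower bound on $D$ gives $J\ge cD/\log(e+1/\eta)$, provided $C_0$ is large enough.

The observed law at a state depends on $(\beta,\gamma)$ only through
$$\mathbb E[\tilde R\mid A=1]=\gamma+\frac{\beta z}{2q}\in[-1/8,1/8].$$
Couple the cases $\beta=1$ and $\beta=-1$ as follows. Keep all other parameters equal, and shift $\gamma$ cyclically along the grid by the multiple of $4\alpha/G$ nearest to $z/q$. Since $|z/q|\le4\alpha$, the shift is at most $G$ steps. So with probability at least $1/2$ it does not wrap around.

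In that case the two conditional means differ by at most $2\alpha/G$, and the divergence per visit is at most $8\alpha^2/G^2$. The total divergence is at most $8\alpha^2n/(NG^2)\le1/8$. The total variation between the two mixtures is therefore at most $1/2+1/4$.

A missed sign gives $|w_s|\ge\frac12(\frac13-\frac16)=\frac1{12}$. By (9), the error is at least $cJ/N$ with probability at least $1/15$.

Choosing whichever construction gives the larger bound proves the theorem. ∎

### Proof of Theorem 5

We may assume that $\pi^b$ is positive. Choose a basis $c_0=1,c_1,\dots,c_{k-1}$ of $\mathcal C$ with $\mathbb E\,c_i(U)=0$ for $i\ge1$. Put $w_i(s,a)=\mathbb E[c_i(U)\mid S=s,A=a]$, so that $w_0=1$.

If $P(o\mid x,u)=\sum_if_i(x)c_i(u)$, then $y_o=\sum_if_iw_i$ and $B_x(o)=f_0(x)$. By Assumption 3,
$$\mathcal Y=\Big\{\sum_if_iw_i:\ f_0,\dots,f_{k-1}\in\mathcal F\Big\}.$$

**Two generic properties.** We claim that for almost every $\pi^b$:

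(a) if $f_i\in\mathcal F$ and $\mathbb E[\sum_if_iw_i\mid S=s]=0$ for all $s$, then $f_0=0$;

(b) if $f_{ij}\in\mathcal F^2$ and $\sum_{0\le i\le j<k}f_{ij}w_iw_j=0$, then every $f_{ij}=0$.

For (a), apply Lemma 4 to the space of tuples $(f_i)$, which has dimension $dk$, with
$$\Lambda_s(\pi_s)f=\sum_{a,u,i}p(u)\,\pi(a\mid s,u)\,f_i(s,a)\,c_i(u).$$
At the policy that always plays $a$, this equals $f_0(s,a)$. So $f_0$ is supported on at most $dk$ states, and is zero by Assumption 4.

For (b), apply Lemma 4 to the space of tuples $(f_{ij})$, which has dimension at most $d^2k^2$. Let $\Lambda_s$ list the values of $\sum f_{ij}w_iw_j$ at the pairs $(s,a)$, with $w$ computed from $\pi_s$.

As $\pi_s$ varies, the posterior of $U$ given $(s,a)$ ranges over all positive distributions. Since the $c_i$ are linearly independent, $(w_1,\dots,w_{k-1})(s,a)$ then fills an open set. A polynomial that vanishes on an open set has zero coefficients. So each $f_{ij}$ is supported on at most $d^2k^2$ states, and is zero.

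**Existence.** By (b), each $y\in\mathcal Y$ is uniquely an affine polynomial in $w_1,\dots,w_{k-1}$ with coefficients in $\mathcal F$. Also, any quadratic identity among elements of $\mathcal Y$ holds coefficient by coefficient. Let $\Pi^\star y$ be the constant coefficient of $y$. Then $(\Pi^\star y_o)(x)=B_x(o)$.

By (a), $\Pi^\star\Omega=\{0\}$. Since $U$ is independent of $S$, the functions $w_1,\dots,w_{k-1}$ lie in $\Omega$, and they are nonzero by (b). So $\Omega=\{0\}$ exactly when $k=1$, and in that case $\Pi^\star=I$.

Let $k\ge2$, and suppose $h=\sum_l\omega_lg_l$ as in (7). Each $\omega_l$ is homogeneous of degree one in $w_1,\dots,w_{k-1}$. Comparing terms of degree zero gives $\Pi^\star h=0$. Comparing terms of degree one gives $h=\sum_l\omega_l\Pi^\star g_l$. Thus $\Pi^\star$ satisfies (7).

**Uniqueness.** Let $\Pi$ satisfy (7), and take $f\in\mathcal F$ and $i\ge1$. Apply (7) to $h=w_i\cdot f$. This gives $\Pi(w_if)=0$ and $w_i(f-\Pi f)=0$. Since $f-\Pi f\in\mathcal Y$, property (b) gives $\Pi f=f$. The functions $f$ and $w_if$ span $\mathcal Y$, so $\Pi=\Pi^\star$.

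**Estimation.** Represent each subspace by its orthogonal projector, and extend $\Pi$ by zero on $\mathcal Y^\perp$. The identities used in (7) form the kernel of
$$(h,W)\mapsto h-\operatorname{diag}(W)\quad\text{on }\ \mathcal Y\oplus(\Omega\otimes\mathcal Y).$$
Condition (7) reads $\Pi h=0$ and $h=\operatorname{diag}(W\Pi^\top)$, for each column $(h,W)$ of the projector onto this kernel. Together with the linear constraints that $\Pi$ vanish on $\mathcal Y^\perp$ and take values in $\mathcal Y$, this is a linear system of polynomial size with a unique solution.

So $B$ is obtained from $Y$ by normalizing by the positive numbers $\Pr(A=a\mid S=s)$, followed by a fixed number of polynomial matrix operations and pseudo-inversions.

Suppose $\hat A=A+O_p(n^{-1/2})$. By Weyl's inequality, discarding the singular values of $\hat A$ below $n^{-1/4}$ recovers the rank of $A$ with probability tending to one, and changes $\hat A$ by $O_p(n^{-1/2})$. The resulting pseudo-inverse is therefore $A^+ +O_p(n^{-1/2})$.

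By induction over the operations, every intermediate matrix has error $O_p(n^{-1/2})$, and the decision whether $\Omega=\{0\}$ is correct with probability tending to one. Hence $\hat B=B+O_p(n^{-1/2})$. ∎
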